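# Regret Limits of Objective Bound Conditioning in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A known bound on the optimal value can be built into a Gaussian process surrogate, whose posterior mean and variance are then passed to the upper confidence bound rule. Jeong and Kim (2021) proposed this approach and stated a regret bound with a logarithmic confidence parameter. We determine how much of that guarantee is attainable for noiseless evaluations on finite domains. Their rule repeats no query until the domain is exhausted, so its regret can be linear and the stated bound does not hold. We then replace their surrogate by the exact posterior given a true bound. If only an upper bound is given, their regret bound holds with a logarithmic parameter, however improbable the bound is. If a lower bound is given, it can fail. For each large horizon $n$, we construct a Gaussian prior under which their parameter gives expected regret $n^{1-o(1)}$, whereas ignoring the bound gives $O(\sqrt{\log n})$. We also find the exact repair. Over priors with at most $n^2$ points, variances and information gain at most one, and bounds of prior probability at least $1/2$, the parameter $b\log^2n$ has worst-case expected regret $n^{\max\{1/2,\,1-\sqrt b/4\}+o(1)}$.

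## 1. Introduction

Bayesian optimization models an expensive objective by a Gaussian process (GP) and uses the posterior to decide where to evaluate it. The GP-UCB rule maximizes the posterior mean plus $\sqrt\beta$ standard deviations. Since Gaussian tails decay as $e^{-\beta/2}$, a logarithmic $\beta$ gives regret guarantees (Srinivas et al., 2010; Russo and Van Roy, 2014). Often the user also knows something about the optimal value. Nguyen and Osborne (2020) exploit its exact value, and Nguyen et al. (2021) and Wang et al. (2024) exploit approximate values or bounds. The objective bound conditional Gaussian process (OBCGP) of Jeong and Kim (2021) represents a bound through one auxiliary point. The resulting posterior is not Gaussian, so they summarize it by a mean and a variance, following Hoffman and Ghahramani (2015). They state that the GP-UCB regret bound carries over.

In this paper, we ask whether any implementation of this idea can keep that guarantee. The OBCGP does not, for an elementary reason: it always assumes that a better point exists (Theorem 1). Our main results concern the ideal implementation, in which the bound is true and both the conditioning and the moments are exact. An upper bound then costs only a constant factor in $\beta$ (Theorem 4). A lower bound changes the worst-case probability of failure from $e^{-\Theta(\beta)}$ to $e^{-(1+o(1))\sqrt\beta/4}$, in the parameter ranges of Theorems 2 and 3. As a result, a correct and unsurprising bound can make the usual parameter incur nearly linear regret. In the class described in the abstract, square-root regret returns at $\beta=4\log^2n$ (Corollary 1).

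The closest earlier work on failures of this kind concerns approximate inference in bandits. Phan et al. (2019) show that a small divergence from the exact posterior can cause linear regret, and Huang et al. (2023) give guarantees under assumed divergence bounds. We assume no such bound, since our approximation is the specific one given by moment matching. To our knowledge, no valid regret bound or lower bound was known for it under conditioning on the optimum. The passage from optimism to regret follows Srinivas et al. (2010) and Russo and Van Roy (2014). The new ingredients are the construction in Section 6.2 and the optimism estimates in Section 4.

## 2. Methodology

### 2.1. Review of the OBCGP

Let $\Omega$ have $N$ points, and let $f\sim GP(m,k)$ with $k(x,x)\le1$. At step $t$, the learner selects $x_t$ and observes $f(x_t)$. Let $D_t$ be the data after that step, and let $\sigma_t(x)$ be the ordinary posterior standard deviation given $D_{t-1}$. Write

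$$f^*=\max_xf(x),\qquad R_n=\sum_{t\le n}\big(f^*-f(x_t)\big),\qquad \eta_n=\max_{|X|\le n}\tfrac12\log\det\big(I+k(X,X)\big).$$

Repeated queries have zero variance, and noiseless variances are at most those under unit noise. Lemmas 5.3 and 5.4 of Srinivas et al. (2010) therefore give, for every query sequence,

$$\sum_{t\le n}\sigma_t^2(x_t)\le2\eta_n/\log2.\tag{1}$$

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\bar\Phi$ is the standard normal tail.

The OBCGP selects an unevaluated point $x_M\in\Omega$ and a level $l_p$ at least as large as every observed value. In its lower-bound version, it sets $f(x_M)=l_p+Z_M$, with an exponential prior on $Z_M$, and models the other values by the GP conditioned on $f(x_M)$. OBCGP-UCB maximizes the posterior mean plus a multiple of the standard deviation given $Z_M$.

Suppose that $k(x,x)=1$ and that the posterior of $Z_M$ always puts mass at most $\gamma<1$ on each side of its mean. Theorem 1 of Jeong and Kim (2021) asserts that, with probability at least $1-\delta$,

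$$R_n\le\sqrt{\frac{8\beta_nn\eta_n}{\log2}},\qquad\text{where }\ \beta_t=2\log\frac{Nt^2\pi^2}{6\delta(1-\gamma)}.\tag{2}$$

### 2.2. Exact Conditioning on a Bound

The auxiliary point stands in for the event

$$\mathcal B=\{l\le f^*\le u\},$$

where $-\infty\le l\le u\le\infty$ are fixed and $p=P(\mathcal B)>0$. We condition on this event directly. There is no need to raise $l$ to the best observed value, because the data already carry that information. We distinguish two cases.

**Case 1. A lower bound is allowed.** Both $l$ and $u$ are arbitrary.

**Case 2. Only an upper bound is given.** Here $l=-\infty$.

## 3. Inference

Given the data, we can write $f(x)=m_x+\langle v_x,\theta\rangle$, where $\theta$ has the standard Gaussian law $\nu_0$ on some $\mathbb R^r$. The bound restricts $\theta$ to a set $K$. Let $\nu=\nu_0(\cdot\mid K)$ have mean $a$ and covariance $S$, with eigenvalues $\lambda_i>0$. Moment matching replaces $\nu$ by $\bar\nu=N(a,S)$.

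The next two lemmas hold for every measurable $K$ of positive measure. The first is a standard consequence of the Pythagorean identity for relative entropy (Csiszár, 1975).

**Lemma 1.** *With $H=\log(1/\nu_0(K))$,*
$$|a|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2H.$$
*In particular, $|a|^2\le2H$ and $\lambda_i\le2+4H$.*

The second says that if the matched Gaussian nearly obeys the constraint, then moment matching is nearly exact. It does not depend on the dimension or on $\nu_0(K)$.

**Lemma 2.** $\ \|\nu-\bar\nu\|_{TV}\le C\sqrt{\bar\nu(K^c)}$.

Proofs not given in Section 6 are in the Supplementary Materials.

## 4. Acquisition Function

Let $\mu_t(x)$ and $s_t(x)$ be the mean and standard deviation of $f(x)$ given $D_{t-1}$ and $\mathcal B$. The *moment-matched UCB* rule (MM-UCB) selects

$$x_t\in\arg\max_xU_t(x),\qquad U_t(x)=\mu_t(x)+\sqrt{\beta_t}\,s_t(x).$$

The parameters $\beta_t$ are deterministic and nondecreasing. If the data contradict $\mathcal B$, the rule acts arbitrarily. Without a bound, MM-UCB is GP-UCB.

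A regret analysis needs $\max_xU_t(x)\ge f^*$. The following propositions bound the probability that this fails.

**Proposition 1 (Case 1).** *For every $\epsilon\in(0,1)$, there is $C_\epsilon\ge1$ with the following property. If $L\ge1$ and*
$$\sqrt{\beta_t}\ge(4+\epsilon)L+C_\epsilon\big(1+\sqrt{\log N}\big),\tag{3}$$
*then $P(\mathcal B\cap\{f^*>\max_xU_t(x)\}\mid D_{t-1})\le e^{-L}$.*

**Proposition 2 (Case 2).** *If $l=-\infty$, then*
$$P\big(f^*>\max_xU_t(x)\mid D_{t-1},\mathcal B\big)\le C\sqrt N\,e^{-\beta_t/4}.$$

## 5. Regret Bounds

We first show that Eq.(2) does not hold for the OBCGP.

**Theorem 1.** *Let $\Omega=\{1/N,2/N,\dots,1\}$, and let $k$ be a fixed squared exponential kernel. Let $f$ be the restriction of a fixed nonconstant continuous function on $[0,1]$. Run the lower-bound version of OBCGP-UCB from $n_0$ distinct initial points, with any nonnegative confidence parameters and any choice of $x_M$ among the unevaluated points. For $n=N-n_0$ and $N\to\infty$,*
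$$R_n/n\to\max_{[0,1]}f-\int_0^1f>0.$$
*The hypothesis of Eq.(2) holds with $\gamma=1-1/e$, and for fixed $\delta$ its right-hand side is $O(\sqrt n\log^{3/2}n)$.*

Sample paths of this GP are almost surely continuous and nonconstant, so Eq.(2) fails with probability tending to one. Exact conditioning removes this defect but has one of its own.

**Theorem 2.** *Fix $\epsilon\in(0,1)$, and let $n$ be sufficiently large. Suppose that*
$$\sum_{t\le n}e^{-\beta_t/2}\le1/n\qquad\text{and}\qquad\beta_n\le4\log^2n.$$
*There is a Gaussian prior with $N=n+3$, $k(x,x)\le1$ and $\eta_n\le1$ for which $\mathcal B=\{f^*\ge0\}$ has probability at least $1/2$, and MM-UCB satisfies*
$$P\big(R_n\ge n\beta_n^{-1/4}\mid\mathcal B\big)\ge\exp\big(-(1+\epsilon)\sqrt{\beta_n}/4\big).$$
*Under the same prior, GP-UCB with the same parameters has $E[R_n\mid\mathcal B]\le6\sqrt{\beta_n}+4$.*

The parameters in Eq.(2) meet these conditions for fixed $\gamma$ and any $\delta\in[1/n,1)$. They give expected regret at least $n\exp(-O(\sqrt{\log n}))$. With $\delta=1/n$, the probability that Eq.(2) fails is far larger than $\delta$.

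The constant $1/4$ in Theorem 2 cannot be improved.

**Theorem 3 (Case 1).** *If each $\beta_t$ satisfies Eq.(3) with some $L=L_t\ge1$, then MM-UCB satisfies*
$$E[R_n\mid\mathcal B]\le C\sqrt{\beta_nn\eta_n\log(e/p)}+\frac{C\sqrt{\beta_n}}{p}\sum_{t\le n}e^{-L_t}.$$

For example, $L_t=\log(e\sqrt t/p)$ makes the second term $O(\sqrt{\beta_nn})$ without knowledge of the horizon.

Let $\mathcal R_n(\beta)$ be the supremum of $E[R_n\mid\mathcal B]$ for MM-UCB with constant parameter $\beta$. The supremum is over all priors and bounds with $N\le n^2$, $k(x,x)\le1$, $\eta_n\le1$ and $p\ge1/2$.

**Corollary 1.** *For every fixed $b>0$,*
$$\mathcal R_n(b\log^2n)=n^{\max\{1/2,\;1-\sqrt b/4\}+o(1)}.$$
*Moreover, $\inf_{\beta\ge4\log n}\mathcal R_n(\beta)=\Theta(\sqrt n\log n)$.*

Thus no constant parameter in this range recovers the order $\sqrt{n\log n}$ of Eq.(2). With only an upper bound, that order is recovered, with no dependence on $p$.

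**Theorem 4 (Case 2).** *Let $l=-\infty$, $\delta\in(0,1)$ and $\beta_t=2\log N+4\log(Ct^2/\delta)$, with $C$ a sufficiently large absolute constant. Given $\mathcal B$, with probability at least $1-\delta$, MM-UCB satisfies*
$$R_n\le\sqrt{8\beta_nn\eta_n/\log2}\qquad\text{for all }n.$$

## 6. Examples

### 6.1. Behavior of the OBCGP

*Proof of Theorem 1.* At an evaluated point, the posterior variance is zero, so the acquisition value is $f(x)\le l_p$. At $x_M$, the acquisition value is at least $l_p+E[Z_M\mid D_{t-1}]>l_p$. This remains true if the posterior of $Z_M$ is replaced by a variational gamma law. Hence every query is new. After $N-n_0$ steps, each remaining point has been evaluated once, and $R_n/n$ converges as a Riemann sum.

The posterior of $Z_M$ is an exponential density times a Gaussian likelihood whose mean is affine in $Z_M$, so it is log-concave. A log-concave law on the line has mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007, Lemma 5.4). This gives $\gamma=1-1/e$. Finally, $\eta_n=O(\log^2n)$ by Theorem 5 of Srinivas et al. (2010). ∎

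### 6.2. A True Lower Bound That Misleads

Write $\beta=\beta_n$ and set
$$A^2=(1+\epsilon/2)\sqrt\beta/2,\qquad B_j=\sqrt{\beta_j}-\beta^{-1/2}.$$
Let $\zeta,\xi_0,\dots,\xi_n$ be independent standard normal variables. On $\Omega=\{o,y,w,z_1,\dots,z_n\}$, define

$$f(o)=\zeta,\qquad f(y)=\frac{\xi_0-A}{n^2},\qquad f(w)=-\frac{\xi_0+A+1}{A},\qquad f(z_j)=\frac{\xi_j-B_j}{n}.$$

Once $f(o)$ is found to be negative, the bound has two main explanations. The likelier is $\xi_0\ge A$, which fixes $\xi_0$ to within about $1/A$. The other is $\xi_0\le-A-1$, which makes $w$ a good point. It lies about $2A^2$ posterior standard deviations away, although its prior probability is roughly $e^{-A^2/2}$. Querying $y$ would settle the matter, but the decoys $z_j$ keep the rule occupied.

*Proof of Theorem 2.* The hypotheses give $2\log n\le\beta_1\le\beta\le4\log^2n$, so all asymptotic statements below are uniform over the allowed parameters. We have $p\ge P(\zeta\ge0)=1/2$ and $\eta_n\le\frac12\sum_xk(x,x)\le1$.

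Since $B_j^2\ge\beta_j-2$, we have $\sum_j\bar\Phi(B_j)\le e/n$. Also, $A^2/2\le\frac34\log n$, so $\bar\Phi(A)\ge n^{-4/5}$. Therefore

$$q:=\frac{\sum_j\bar\Phi(B_j)}{\bar\Phi(A)}\le e\,n^{-1/5}.\tag{4}$$

*Step 1: the first query is $o$.* Conditioning on $\mathcal B$ at most doubles $E(f(x)-m(x))^2$. Every $x\ne o$ has negative prior mean and prior standard deviation at most $1/A$, so $U_1(x)\le o(\sqrt{\beta_1})$.

Given $\mathcal B$, the density of $\zeta$ is at most $\sqrt{2/\pi}$. A density bounded by $h$ has variance at least $1/(12h^2)$. Thus $U_1(o)\ge-\sqrt2+\sqrt{\pi\beta_1/24}$, which exceeds all the other values.

*Step 2: later queries are decoys.* Let $2\le t\le n$. Suppose that $o$ and $t-2$ decoys have been evaluated, all with negative values. Given these data, $\mathcal B$ is the union of $\{\xi_0\ge A\}$, $\{\xi_0\le-A-1\}$, and the events $\{\xi_j\ge B_j\}$ for the unevaluated decoys. We compare the acquisition values.

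Given $\xi_0\ge A$, the variable $A(\xi_0-A)$ has density proportional to $e^{-s-s^2/(2A^2)}$ on $s\ge0$. Its mean and variance tend to one. The other ranges of $\xi_0$ have total posterior probability at most
$$\bar\Phi(A+1)/\bar\Phi(A)+q\le e^{-A}+q=o(A^{-4}),$$
and on each of them $\xi_0$ has conditional second moment $O(A^2)$. Hence $\xi_0$ has posterior mean $A+o(1)$ and standard deviation at most $(1+o(1))/A$. It follows that
$$A\,U_t(w)\le-2A+(1+o(1))\sqrt\beta/A<0,\qquad U_t(y)\le O(A/n^2).$$

Among $z_1,\dots,z_t$, some $z_j$ is unevaluated. If another event in the union holds, then $\xi_j$ is standard normal. Otherwise it is conditioned to exceed $B_j$, and this case has posterior probability at most $q$. So $\xi_j$ has nonnegative posterior mean and variance at least $1-q$. By Eq.(4),
$$nU_t(z_j)\ge-B_j+(1-q)\sqrt{\beta_t}\ge\beta^{-1/2}-q\sqrt\beta\ge\tfrac12\beta^{-1/2}.$$
This makes $U_t(z_j)$ larger than $U_t(y)$, $U_t(w)$, and the negative values at the evaluated points. The rule therefore selects an unevaluated decoy.

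*Step 3: the regret.* Consider the event
$$G=\{\zeta<0,\ \ \xi_0\le-A-2,\ \ \xi_j<B_j\text{ for all }j\ge1\}.$$
On $G$, we have $f(w)\ge1/A$, so $G\subset\mathcal B$. By Steps 1 and 2, all $n$ observed values are negative on $G$. Hence $R_n\ge n/A\ge n\beta^{-1/4}$ there. Its probability satisfies
$$P(G\mid\mathcal B)\ge\tfrac14\bar\Phi(A+2)=e^{-(1+o(1))A^2/2}\ge e^{-(1+\epsilon)\sqrt\beta/4}.$$

*Step 4: GP-UCB.* Let $V_t$ be its acquisition function. Gaussian tails give $E(f(x)-V_t(x))_+\le e^{-\beta_t/2}$. Also, $E[V_t(x_t)-f(x_t)]=\sqrt{\beta_t}\,E\sigma_t(x_t)$, and each point contributes to $\sum_t\sigma_t(x_t)$ at most once. Thus
$$ER_n\le N\sum_te^{-\beta_t/2}+\sqrt\beta\sum_x\sqrt{k(x,x)}\le2+3\sqrt\beta.$$
Dividing by $p\ge1/2$ completes the proof. ∎

Jeong and Kim use a zero-mean prior whose kernel depends only on distance. The prior above is the posterior of such a process after two initial evaluations. To see this, take new independent standard normal variables $\omega_1,\omega_2$, and replace $f(x)$ by
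$$f(x)-m(x)-m(x)\omega_1/4+c_x\omega_2,$$
where $c_x$ makes the variance one. Add two initial points with values $\omega_1$ and $(\omega_1+\omega_2)/\sqrt2$. Place every point at its vector of coefficients, so that $k(x,x')=1-\|x-x'\|^2/2$. Given $(\omega_1,\omega_2)=(-4,0)$, both initial values are negative and the other points have the law used above.

### 6.3. The Cost of a Large Parameter

Let $\beta\ge\log^2n$ be constant, and give no bound. Set $f(o)=0$ and $f(z_j)=(\xi_j-\sqrt\beta/2)/\sqrt n$ for $j\le n$, so that $\eta_n\le1/2$.

With probability at least $1-ne^{-\beta/32}$, every $\xi_j$ is at most $\sqrt\beta/4$. On this event, only the unevaluated decoys have positive acquisition values, and the rule evaluates all of them. For large $n$, this gives

$$\mathcal R_n(\beta)\ge\sqrt{n\beta}/8.\tag{5}$$

## 7. Conclusion

We identified the limit of conditioning on an objective bound and then applying UCB to two moments. On finite domains with noiseless evaluations, an upper bound preserves the logarithmic confidence parameter. A lower bound can require its square, and we found the sharp constant.

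The prior in Theorem 2 is constructed for the horizon. We do not claim the same failure of MM-UCB for a fixed squared exponential or Matérn kernel, and we have not analyzed expected improvement. Propositions 1 and 2 concern a single Gaussian law, so they also hold after observations with Gaussian noise. The failure in Theorem 2 comes from summarizing the posterior by two moments. A rule based on exact posterior quantiles (Kaufmann et al., 2012) controls its probability of optimism by construction.

## Supplementary Materials

### A. Proofs of Lemmas 1 and 2

Let $Q=\log(d\bar\nu/d\nu_0)$. This is a polynomial of degree at most two, so $E_\nu Q=E_{\bar\nu}Q$.

*Proof of Lemma 1.* We have
$$H=KL(\nu\|\nu_0)=KL(\nu\|\bar\nu)+E_\nu Q\ge KL(\bar\nu\|\nu_0).$$
The last quantity is half the left-hand side of the claimed inequality. Each summand is nonnegative, and $\log\lambda\le\lambda/2$ gives $\lambda_i\le2+4H$. ∎

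*Proof of Lemma 2.* All expectations below are under $\bar\nu$. Put
$$\tau=\bar\nu(K^c),\qquad X=Q-EQ,\qquad v^2=EX^2.$$
We may assume that $\tau$ is below a small absolute constant and that $v>0$, since the claim is otherwise immediate.

The density $d\nu/d\bar\nu$ is proportional to $e^{-X}1_K$. Moment matching therefore gives $E[Xe^{-X}1_K]=0$. Since also $EX=0$,
$$J:=E[X(1-e^{-X})1_K]=-E[X1_{K^c}]\le v\sqrt\tau.$$

A Gaussian polynomial of degree at most two satisfies $\|X\|_4\le3\|X\|_2$ (Janson, 1997, Theorem 5.10). By the Paley–Zygmund inequality, $\bar\nu(|X|\ge v/2)\ge1/144$. The part of this event inside $K$ has measure at least $1/288$. Because $x(1-e^{-x})\ge\frac12\min(x^2,|x|)$, we obtain $J\ge\min(v^2,v)/C$. Comparing the two bounds on $J$, and using that $\tau$ is small, gives $v\le C\sqrt\tau$.

Finally, $|e^{-x}-1|\le2|x|+x(1-e^{-x})$ for every real $x$. Hence
$$E|e^{-X}1_K-1|\le\tau+2v+J\le C\sqrt\tau.$$
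Normalizing $e^{-X}1_K$ to a density at most doubles this distance. ∎

### B. Proofs of Propositions 1 and 2

We omit the index $t$ and use the notation of Section 3. Thus
$$\mu(x)=m_x+\langle v_x,a\rangle,\qquad s(x)=|S^{1/2}v_x|.$$

**Lemma 3.** *For every $\rho\in(0,1)$, there is $M$ with the following property. If $Z$ is standard normal and $I$ is an interval of positive length at distance $\alpha$ from zero, then*
$$\operatorname{Var}(Z\mid Z\in I)\ge\min\Big\{\frac{|I|^2}{M},\ \frac{1-\rho}{\alpha^2+M}\Big\}.$$

*Proof.* By symmetry, assume that $\alpha$ is the point of the closure of $I$ nearest to zero. Put $c=\max(\alpha,1)$, $Y=c(Z-\alpha)$ and $I'=c(I-\alpha)$. The conditional density of $Y$ is proportional to
$$h(y)=\exp\big(-\alpha y/c-y^2/(2c^2)\big),\qquad e^{-|y|-y^2/2}\le h(y)\le1\ \text{ on }I'.$$
Let $T\ge2$ be large in terms of $\rho$. There are three cases.

- If $|I'|\le T$, the density is at most $e^{T+T^2/2}/|I'|$. The variance of $Z$ is then at least $|I|^2e^{-2T-T^2}/12$.
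- If $|I'|>T$ and $\alpha\le T$, then $I'$ contains $(0,1)$ or $(-1,0)$. The density is at most $e^{3/2}$, so the variance of $Z$ is at least $1/(12e^3T^2)$.
- If $|I'|>T$ and $\alpha>T$, then $I'$ has endpoints $0$ and $|I'|$, and $h(y)=e^{-y-y^2/(2\alpha^2)}$. By dominated convergence, $\operatorname{Var}Y\to1$ uniformly as $T\to\infty$. For large $T$, the variance of $Z$ is at least $(1-\rho)/\alpha^2$.

Choosing $M$ large in terms of $T$ covers all three cases. ∎

*Proof of Proposition 1.* Choose $\rho\in(0,1/10)$ small in terms of $\epsilon$, and set $\kappa=e^{-1-2/\rho}$. It suffices to prove the claim for $L\ge L_0(\epsilon)$ under the hypothesis

$$\sqrt\beta\ge(4+\epsilon)L+2\sqrt{2\log N/\kappa}.\tag{6}$$

Smaller values of $L$ are handled by raising $L$ to $L_0$ and enlarging $C_\epsilon$. We may also assume that $\nu_0(K)>e^{-L}$ and $\max_xU(x)<u$, since the claim is otherwise immediate. Lemma 1 then gives $|a|\le\sqrt{2L}$.

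*Step 1: few directions have small variance.* Let $W$ be the span of the eigenvectors of $S$ with eigenvalue at most $\kappa$, and let $\Pi$ be the orthogonal projection onto $W$. Each such eigenvalue contributes at least $2/\rho$ to the sum in Lemma 1, so $\dim W\le\rho L$. Moreover, $|(I-\Pi)v_x|\le s(x)/\sqrt\kappa$.

By a union bound, there is an event $\mathcal A$ with $\nu_0(\mathcal A^c)\le e^{-2L}$ on which
$$\langle(I-\Pi)v_x,\theta\rangle\le|(I-\Pi)v_x|\sqrt{2\log N+4L}\qquad\text{for all }x.$$
Define $\Delta(\theta)=|S^{-1/2}\Pi(\theta-a)|$. On $\mathcal A$, for all $x$ and large $L$,

$$f(x)-\mu(x)\le s(x)\big(\Delta(\theta)+\Lambda\big),\qquad\Lambda=\rho L+\sqrt{2\log N/\kappa}.\tag{7}$$

If $W=\{0\}$, then $\Delta=0$ and Eqs.(6) and (7) finish the proof. Otherwise, let $\lambda\le\kappa\le\rho$ be the smallest eigenvalue of $S$, with unit eigenvector $e_0$.

*Step 2: $\lambda\ge(1-5\rho)/(2L)$.* We have $\nu(\mathcal A^c)\le e^{-L}\le\rho$. Since $E_\nu\Delta^2=\dim W$, Markov's inequality gives $\nu(\Delta>\sqrt L)\le\rho$. Chebyshev's inequality gives $\nu(|\langle e_0,\theta-a\rangle|>1)\le\rho$. By Eqs.(6) and (7), with $\nu$-probability at least $1-3\rho$,

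$$f(x)\le\mu(x)+\tfrac12\sqrt\beta\,s(x)\ \text{ for all }x,\qquad|\langle e_0,\theta\rangle|\le\sqrt{2L}+1.\tag{8}$$

Take $\theta\in K$ satisfying Eq.(8), and let $\ell=\frac12\sqrt{\beta\lambda}$. We have $|\langle v_x,e_0\rangle|\le s(x)/\sqrt\lambda$. Moving $\theta$ by at most $\ell$ along $\pm e_0$ therefore keeps every $f(x)$ at most $U(x)<u$.

The maximum $f^*$ is convex in $\theta$, so it does not decrease in at least one of these two directions. In that direction, the lower bound also remains satisfied. Thus $K$ contains a segment of length $\ell$ that starts at $\theta$ and is parallel to $e_0$.

By convexity again, each line parallel to $e_0$ meets $K$ in at most two intervals. Given the line and the interval containing $\theta$, the coordinate $\langle e_0,\theta\rangle$ is a standard normal variable restricted to that interval. The law of total variance and Lemma 3 give
$$\lambda\ge(1-3\rho)\min\Big\{\frac{\beta\lambda}{4M},\ \frac{1-\rho}{(\sqrt{2L}+1)^2+M}\Big\}.$$
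For large $L$, we have $\beta>8M$, so $(1-3\rho)\beta\lambda/(4M)>\lambda$. The minimum must then be the second term, which proves the claim.

*Step 3: conclusion.* Gaussian concentration gives $|\Pi\theta|\le\sqrt{\rho L}+\sqrt{2L+2}$, except with $\nu_0$-probability $e^{-L-1}$. When this holds,
$$\Delta(\theta)\le\sqrt{\frac{2L}{1-5\rho}}\Big(\sqrt{\rho L}+\sqrt{2L+2}+\sqrt{2L}\Big)\le(4+\epsilon/2)L,$$
for small $\rho$ and large $L$. If $\mathcal A$ also holds, Eqs.(6) and (7) give $f(x)\le U(x)$ for every $x$. The total exceptional probability is at most $e^{-L-1}+e^{-2L}\le e^{-L}$. ∎

*Proof of Proposition 2.* If $\max_xU(x)\ge u$, the probability is zero. Otherwise, the set
$$K'=\{\theta:f(x)\le U(x)\text{ for all }x\}$$
is contained in $K$. Under $\bar\nu$, each $f(x)$ is normal with mean $\mu(x)$ and standard deviation $s(x)$. Hence
$$\bar\nu(K^c)\le\bar\nu(K'^c)\le\min\{1,Ne^{-\beta/2}\}.$$
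Lemma 2 now gives $\nu(K'^c)\le C\sqrt N e^{-\beta/4}$. ∎

### C. Proofs of the Regret Upper Bounds and Corollary 1

*Proof of Theorem 3.* Decompose the regret at step $t$ as
$$f^*-f(x_t)=\big(U_t(x_t)-f(x_t)\big)+\big(f^*-U_t(x_t)\big).$$

Given $D_{t-1}$ and $\mathcal B$, the first term has mean $\sqrt{\beta_t}\,s_t(x_t)$. Let $p_t=P(\mathcal B\mid D_{t-1})$. Lemma 1 gives
$$s_t^2(x)\le\big(2+4\log(1/p_t)\big)\sigma_t^2(x).$$
Since $E[1/p_t\mid\mathcal B]\le1/p$, Jensen's inequality gives $E[\log(1/p_t)\mid\mathcal B]\le\log(1/p)$. By Cauchy–Schwarz and Eq.(1), the first terms have total conditional expectation at most $C\sqrt{\beta_nn\eta_n\log(e/p)}$.

For the second term, put $Y=\max_x|f(x)-m(x)|$. On $\mathcal B$,
$$f^*-U_t(x_t)\le\max_x\big(f(x)-\mu_t(x)\big)\le Y+E[Y\mid D_{t-1},\mathcal B].$$
By Proposition 1, the event that $\mathcal B$ holds and the second term is positive has probability at most $e^{-L_t}$. Hölder's inequality with exponent $L_t$, followed by the conditional Jensen inequality, gives
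$$E\big[1_{\mathcal B}(f^*-U_t(x_t))_+\big]\le2e^{1-L_t}\|Y\|_{L_t}.$$
The standard moment bound for a maximum of Gaussian variables gives
$$\|Y\|_{L_t}\le C\big(\sqrt{\log N}+\sqrt{L_t}\big)\le C\sqrt{\beta_t}.$$
Dividing by $p$ and summing over $t$ completes the proof. ∎

*Proof of Theorem 4.* In Case 2, $K$ is convex. By the contraction theorem of Caffarelli (2000), $\nu$ is the image of $\nu_0$ under a 1-Lipschitz map. The Gaussian Poincaré and concentration inequalities then give $s_t(x)\le\sigma_t(x)$ and
$$P\big(f(x_t)<\mu_t(x_t)-\sqrt{\beta_t}\,\sigma_t(x_t)\mid D_{t-1},\mathcal B\big)\le e^{-\beta_t/2}.$$
These probabilities and those in Proposition 2 sum over $t$ to at most $\delta$. Outside the corresponding events,
$$f^*\le U_t(x_t)\le f(x_t)+2\sqrt{\beta_t}\,\sigma_t(x_t)\qquad\text{for all }t.$$
Cauchy–Schwarz and Eq.(1) give the result. ∎

*Proof of Corollary 1.* For $\beta=b\log^2n$ and $N\le n^2$, Eq.(3) holds with $L=(\sqrt b/(4+\epsilon)-o(1))\log n$. Theorem 3 gives the upper bound on the exponent, after letting $\epsilon\to0$. The matching lower bound follows from Theorem 2 for $b\le4$ and from Eq.(5) for $b>4$.

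For the second claim, $\beta=9\log^2n$ in Theorem 3 gives $O(\sqrt n\log n)$. If $4\log n\le\beta\le\log^2n$, Theorem 2 gives $\mathcal R_n(\beta)\ge n^{3/4-o(1)}$. If $\beta\ge\log^2n$, Eq.(5) gives $\mathcal R_n(\beta)\ge\frac18\sqrt n\log n$. ∎
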